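# PRIVATE PROPHETS IN MATCHING MARKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study prophet inequalities with many items. Independent buyers arrive in a known order, their distributions are accessible only through samples, and the entire allocation must be $\varepsilon$-differentially private with respect to each sampled valuation, where $\varepsilon\le 1$.

For unit-demand buyers, that is, edge-weighted bipartite matching, we show that $\mathrm{poly}(1/\eta)/\varepsilon$ samples per buyer give competitive ratio $1/2-\eta$. The bound does not depend on the number of buyers, the number of items or the range of the values, and there is no additive error. More generally, for buyers who are additive subject to a matroid of rank at most $d$, the sample complexity of every fixed ratio in $(0,1/2)$ is $\Theta(d/\varepsilon)$. For bounded values, the learned rule can itself be published, at the cost of an additive error and a doubly logarithmic factor in the number of samples.

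## 1 INTRODUCTION

A seller owns $m$ items and meets $n$ buyers one after another. Each buyer reveals a random valuation and must be served on the spot. A seller who knows the distributions can collect half of the expected optimal welfare for a broad class of valuations (Feldman et al., 2015), and no larger fraction is possible even with one item. It was recently shown that one sample per buyer suffices for the same guarantee (Kaplan & Naori, 2026; Cristi & Zhang, 2026).

Samples are records of past customers, and the seller's decisions can expose them. *Private Prophets* (Anonymous, 2026) introduced this concern for a single item. It shows that if only the winner is observed, then $\Theta(1/\varepsilon)$ samples are necessary and sufficient for a constant ratio under pure differential privacy. The ratio obtained there is $1/10$.

That argument pays for one acceptance. A market has up to $m$ acceptances, and one sample can influence all of them: replacing a single buyer can change an optimal matching along a path through every item. Dividing the privacy budget among the items would cost a factor of $m$. Union bounds over buyers, items or value scales would also make the number of samples grow. We therefore ask:

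> Must a larger market collect more samples per buyer to keep its allocation private?

### 1.1 Our Contribution

For matching markets the answer is no, even at ratios arbitrarily close to $1/2$. We prove this for *rank-$d$ valuations*, which are additive subject to a matroid of rank at most $d$. Unit-demand buyers have $d=1$ and additive buyers have $d=m$.

**Theorem 1.1** (Informal, see Theorem 2.1). *For independent rank-$d$ buyers arriving in a known order and $\varepsilon\le1$, there is a mechanism that uses $\mathrm{poly}(1/\eta)\cdot d/\varepsilon$ samples per buyer, whose entire allocation is $\varepsilon$-differentially private, and whose expected welfare is at least $(1/2-\eta)\mathsf{OPT}$.*

The distributions may have atoms and unbounded support, and a buyer's values for different items may be arbitrarily correlated. The factor $d$ cannot be avoided, although one sample is enough without privacy.

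**Theorem 1.2** (Informal, see Theorem 2.2). *Any fixed positive ratio requires $\Omega(d/\varepsilon)$ samples per buyer, already for $d$ items and a constant number of additive buyers.*

Thus the cost of privacy in these markets is governed by how many items one buyer can use. Our last result makes the learned rule public.

**Theorem 1.3** (Informal, see Theorem 3.1). *If, in addition, item values are at most $B$, then an extra factor of order $\log\log(mB/\gamma)$ in the number of samples lets us publish the rule privately, with welfare at least $(1/2-\eta)\mathsf{OPT}-\gamma$.*

Our mechanisms observe the valuations, and we make no claim about incentives. The polynomial in $1/\eta$ has very large degree, which we have not optimized. The upper bounds do not cover general XOS valuations.

### 1.2 Related Work

**Differential Privacy.** The closest work is Anonymous (2026), whose two privacy notions we extend to many items. Hiding the rule while revealing its decisions is a form of private prediction (Dwork & Feldman, 2018). Azize et al. (2026) instead protect the online values, with known distributions. Hsu et al. (2014; 2016) compute offline allocations under joint differential privacy when supplies are large. The second of these papers uses noisy gradient steps on dual prices, as we do. In our setting every item has one copy.

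**Prophet Inequalities.** Dütting et al. (2024) gave the first constant single-sample ratio for XOS buyers. Chawla & Dang (2026) let buyers place provisional bids and then run a single-item prophet inequality for each item. We adopt this two-stage design and their decomposition of an item's value into layers. Their bids are computed against a sampled profile, which we cannot afford to expose.

Rubinstein & Singla (2026) obtain truthful prices with ratio $1/2-\eta$ from $O_\eta(\log\log m)$ samples. They run one no-regret learner per item and deploy a random round, and our training loop has a similar outline. We also use the median threshold of Samuel-Cahn (1984) and the surplus argument of Feldman et al. (2015). None of the results in these two paragraphs provides privacy.

### 1.3 Preliminaries

**Prophet Inequalities.** A *rank-$d$ valuation* consists of a matroid on $[m]$ of rank at most $d$ and weights $v_1,\dots,v_m\ge0$. The value of a bundle is the largest weight of an independent subset of it. Buyer $i$ draws a valuation, including its matroid, from $\mathcal D_i$, independently of the other buyers.

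Buyers arrive in the order $1,\dots,n$, and each irrevocably receives a bundle of unallocated items. We write $\mathsf{OPT}$ for the expected optimal welfare, assumed finite, and $\mathsf{ALG}$ for the mechanism's welfare. A mechanism is *$c$-competitive* if $\mathbb E[\mathsf{ALG}]\ge c\cdot\mathsf{OPT}$ for all such distributions.

**Differential Privacy.** The dataset $\mathbf s$ consists of $L$ independent profiles from $\mathcal D_1\times\dots\times\mathcal D_n$. Two datasets are *neighbors* if they differ in one of their $Ln$ valuations.

**Definition 1.4** (Index Privacy). *Let $\mathcal M(\mathbf s,\mathbf v)$ be the list of all $n$ bundles allocated on the online profile $\mathbf v$. The mechanism is $\varepsilon$-index private if, for every fixed $\mathbf v$, all neighbors $\mathbf s,\mathbf s'$ and every set $E$ of allocations,*
$$\mathbb P(\mathcal M(\mathbf s,\mathbf v)\in E)\le e^{\varepsilon}\,\mathbb P(\mathcal M(\mathbf s',\mathbf v)\in E).$$

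We write $\mathrm{Lap}(b)$ for the law with density $e^{-|z|/b}/(2b)$, $\operatorname{clip}$ for projection onto $[0,1]$, and $\operatorname{avg}$ for a uniform average.

### 1.4 Our Techniques

**A stable statistic.** We replace each item by virtual *tickets*, one for each rounded value, and let buyers take tickets greedily. Changing one buyer may change who holds every ticket, but it changes the *set* of sold tickets in at most $2d$ places. We access the samples only through these sets. The set also determines the rounded values, and every value scale can be trained separately, so training never has to locate a scale privately.

**Nearly independent bids.** A sold ticket serves as a bid on the real item. Greedy purchases are correlated, while single-item prophet inequalities need independence. We therefore scatter the buyers over many virtual markets, whose sales are negatively correlated.

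Inside one market, a cheap bid on an item might still systematically precede a valuable one. We handle this in two steps. First, we ration tickets that sell often. Second, we prove a *no-steering* property: if every ticket is affected by some unlikely earlier event, then matroid buyers obtain little of their surplus from affected tickets, however those events are correlated.

## 2 INDEX PRIVACY

### 2.1 Upper Bound

Let $1/\eta$ be a sufficiently large integer, and set
$$h=\eta^{-2},\quad \rho=\eta^{4},\quad \beta=\eta^{12},\quad \delta=\eta^{15},\quad G=\eta^{-21},\quad R=\eta^{-29},\quad T=\eta^{-50},$$
$$S=TR,\qquad \mu=\eta^{100},\qquad b=\mu^5 .$$
Let $N$ be the least multiple of $S$ with $N\ge 6d/(\varepsilon b)$. We split the dataset into $S+2$ batches of $N$ profiles. Every simulation below uses its own profile.

**Tickets and menus.** Let $w(y)=(1+\eta)^y$. A *ticket* is a pair $a=(j,c)\in[m]\times\mathbb Z$, with *class* $c$ and *value* $w_a=w(c)$. A buyer *wants* $(j,c)$ if $w(c)\le v_j<w(c+1)$.

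A *menu* specifies a *surplus* $u(a)\in[0,w_a]$ for each ticket and a set of *rationed* tickets. A ticket is *listed* if $u(a)\ge\eta w_a$.

**Markets.** A market has a stock of listed tickets, with one copy of each, and a set of present buyers. In arrival order, each present buyer scans the tickets she wants by decreasing surplus, breaking ties by item index. She buys each available ticket that keeps her items independent. Listed tickets that are not rationed are always stocked. We use three random experiments.

- In a *standard market*, each buyer is present with probability $1/G$ and each listed rationed ticket is stocked with probability $\rho$, all independently.
- In a *dense market*, these probabilities are $2/G$ and $\rho/2$.
- A *run* consists of $G$ markets. Each independently draws one of the $S$ learned menus uniformly and stocks it as a standard market does. Each buyer is present in exactly one uniformly random market. In each market, ticket $(j,c)$ carries an independent *key*, uniform on $[c,c+1)$.

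**Layers.** A *layer* is a pair $e=(j,\ell)\in[m]\times\mathbb Z$, with width $\Delta_e=w(\ell)-w(\ell-1)$. For $a=(j,c)$, write $e\prec a$ if $c-h<\ell\le c$. Each layer lies under $h$ tickets, and $\sum_{e\prec a}\Delta_e=(1-1/K)w_a$, where $K=w(h)\ge e^{1/(2\eta)}$.

---
**Algorithm 1** LEARNMENUS

1. Set $p_1(e)=0$ for every layer $e$.
2. For $t=1,\dots,T$:
   - Set $u_t(a)=\sum_{e\prec a}\Delta_e(1-p_t(e))$, and empty the rationed set.
   - For $r=1,\dots,R$:
     - Store $u_t$ and the current rationed set as menu $(t,r)$.
     - Simulate $N$ standard markets with this menu on a fresh batch.
     - Set $\hat\sigma_{t,r}(a)=\operatorname{clip}(\text{fraction of these markets selling }a+\mathrm{Lap}(b))$, with independent noise for each ticket.
     - Add every ticket with $\hat\sigma_{t,r}(a)\ge\delta$ to the rationed set.
   - Set $\hat\lambda_t(e)=G\operatorname{avg}_r\sum_{a\succ e}\hat\sigma_{t,r}(a)$ and $p_{t+1}(e)=\operatorname{clip}\Big(p_t(e)+\frac{\hat\lambda_t(e)-1}{Gh\sqrt T}\Big)$.

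---
**Algorithm 2** ALLOCATE

1. Simulate $N$ runs on a fresh batch. Let $\hat F_j(y)$ be the fraction of them that sell a ticket of item $j$ with key above $y$.
2. Simulate $N/S$ dense markets per menu on the last batch. Let $\hat C_j(y)$ be the average number of tickets $(j,c)$ with $c>y$ sold in these $N$ markets.
3. Set $\varphi_j(y)=\max\{\hat F_j(y)-\tfrac12,\ \hat C_j(y+h)-\mu\}$, and draw independent $Z_j\sim\mathrm{Lap}(\mu^2)$.
4. Execute a run on the online buyers. When a buyer purchases a ticket of item $j$ with key $y$, draw a fresh $Z\sim\mathrm{Lap}(b)$. Give her item $j$ if it is unallocated and $\varphi_j(y)\le Z_j+Z$.

---

The surplus and rationing status of a ticket depend only on the estimates for fewer than $2h$ nearby tickets. Hence the noise can be drawn lazily, and both algorithms are finite.

**Theorem 2.1** (Upper bound). *Let $\varepsilon\in(0,1]$ and $\eta\in(0,1/2)$. For all $n,m,d$, there is an $\varepsilon$-index private mechanism that uses $L=\eta^{-O(1)}d/\varepsilon$ samples per buyer and is $(1/2-\eta)$-competitive for independent rank-$d$ buyers arriving in a known order.*

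**Proof overview.** The full proof is in Appendix A. Each sample enters one simulated market and changes its sold set by at most $2d$ tickets, which gives privacy.

For welfare, let $\lambda(e)$ be the expected number of tickets over layer $e$ sold in a run, and let $X=\sum_e\Delta_e\min\{1,\lambda(e)\}$. The regret bound for the prices $p_t$ gives $\mathbb E X\ge(1-O(\eta))\mathsf{OPT}$. If all bids were independent, a median threshold for each item would collect $X/2$. We show that conflicts inside a market, and mistakes caused by noise, cost only an $O(\eta)$ fraction of $\mathbb EX$.

### 2.2 Lower Bound

**Theorem 2.2** (Lower bound). *For every $c\in(0,1]$ there is $\alpha_c>0$ with the following property. If an $\varepsilon$-index private mechanism is $c$-competitive for $d$ items and $n=\lceil6/c\rceil$ additive buyers, then $L\ge\alpha_c d/\varepsilon$.*

*Proof.* Draw $r_1,\dots,r_d\in[n]$ independently with $\mathbb P(r_j\ge i)=2^{1-i}$. Give buyer $i$ weight $2^{i-1}\mathbf 1\{r_j\ge i\}$ for item $j$. Each outcome defines a deterministic instance, whose dataset is $L$ copies of its profile. The optimum averages $d(n+1)/2$, so the mechanism's welfare $W$ satisfies $\mathbb EW\ge3d$. Since $W\le2^nd$, also $\mathbb P(W\ge2d)\ge2^{-n}$.

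Let $W_0$ be the welfare on the same online profile when the dataset is all zeros. The two datasets differ in at most $nL$ entries, so
$$\mathbb P(W\ge z)\le e^{\varepsilon nL}\,\mathbb P(W_0\ge z)\quad\text{for all }z.$$

From one buyer to the next, a fair coin doubles or erases the weight of each item. In the execution with the zero dataset, freeze an item's weight when it is allocated. Revealing the coins one at a time makes the total weight a martingale. It starts at $d$, takes at most $nd$ steps of size at most $2^n$, and ends at or above $W_0$. Hence $\mathbb EW_0\le d$, and Azuma's inequality gives $\mathbb P(W_0\ge2d)\le\exp(-d/(2n4^n))$.

Comparing expectations gives $\varepsilon nL\ge\ln3>1$. Comparing tails gives $\varepsilon nL\ge d/(2n4^n)-n$. Together, $(n+1)\varepsilon nL\ge d/(2n4^n)$. □

## 3 THRESHOLD PRIVACY

The menus are already private. To publish the whole rule, we replace the online tests by one released threshold per item. The online phase then executes a run and gives each item to its first sale with key above the threshold.

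**Theorem 3.1.** *In the setting of Theorem 2.1, suppose that all weights lie in $[0,B]$ for a known $B$, and let $\gamma\in(0,B]$. From*
$$L=\eta^{-O(1)}\,\frac d\varepsilon\,\log\log\frac{16mB}{\gamma}$$
*samples per buyer, one can release menus and thresholds with $\varepsilon$-differential privacy so that the resulting rule, which makes no further use of the samples, satisfies $\mathbb E[\mathsf{ALG}]\ge(1/2-\eta)\mathsf{OPT}-\gamma$.*

The proof is in Appendix B. The factor $d/\varepsilon$ is the same as in Theorem 2.1, and the dependence on $B/\gamma$ is that of the single-item thresholds of Anonymous (2026). We do not prove a lower bound for the product of the two.

## A INDEX PRIVACY

We prove Theorem 2.1 with ratio $1/2-O(\eta)$, which suffices after rescaling $\eta$. All constants in $O(\cdot)$ are absolute. The number of samples is $(S+2)N=O(\eta^{-579}d/\varepsilon)$.

### A.1 Stability and Privacy

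**Claim 1** (Stability). *Fix the surpluses, the stock and the buyers of a market.*

1. *Making an absent buyer present only enlarges the sold set, by at most $d$ tickets.*
2. *If a ticket is added to the stock, no other ticket becomes sold, and at most one ceases to be sold.*
3. *The sold tickets have total value at most $2/\eta$ times the optimal welfare of the profile.*

*Proof.* Adding an element to the input of the matroid greedy algorithm either leaves the output unchanged, adds that element, or exchanges it for one other element. So if two sets of available tickets are nested and differ by at most one ticket before a buyer's turn, the same holds afterwards. By chaining, this extends to any number of extra tickets and buyers. This gives part 2. It also gives part 1, because the new buyer removes at most $d$ tickets.

For part 3, the sold tickets of an item have distinct classes, so their total value is at most $(1+\eta)/\eta$ times the largest. Giving each item to the holder of its largest ticket yields independent bundles, whose welfare is at least the sum of these largest values. □

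**Claim 2** (Privacy). *The mechanism is $\varepsilon$-index private.*

*Proof.* Fix the online profile and all randomness other than the Laplace noise. The changed valuation is present in at most one simulated market. By Claim 1, that market's sold set changes by at most $2d$ tickets.

Suppose the valuation is used in Algorithm 1. Given the earlier estimates, the vector of fractions for its batch moves by at most $2d/N$ in $\ell_1$. The noisy estimates therefore have privacy loss at most $2d/(Nb)\le\varepsilon$, and the rest is post-processing.

Otherwise, fix the menus and let $\kappa_j=\sup_y|\varphi_j(y)-\varphi'_j(y)|$, where $\varphi'_j$ is the score on the neighboring dataset. Then $\sum_j\kappa_j\le2d/N$. Ticket sales do not depend on the real allocation, so each item faces a fixed sequence of keys.

We apply the sparse vector argument (Dwork & Roth, 2014) to each item. Decrease $Z_j$ by $\kappa_j$, and increase the noise of the winning test, if there is one, by $2\kappa_j$. On the neighboring dataset, earlier failed tests still fail and the winning test still passes. The noise density changes by a factor of at most $e^{3\kappa_j/b}$. The product over all items is at most $e^{6d/(Nb)}\le e^\varepsilon$. □

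### A.2 The Learned Menus

Index the menus by $k=(t,r)$, and write $u_k=u_t$. Let $\sigma_k(a)$ be the probability that a standard market with menu $k$ and fresh valuations sells $a$. Call $\hat\sigma_k(a)$ *accurate* if it is within $\mu$ of $\sigma_k(a)$. By Chebyshev's inequality,
$$\mathbb P(\hat\sigma_k(a)\text{ is inaccurate}\mid\text{all earlier batches and noise})\le\frac{1/N+2b^2}{\mu^2}\le\mu. \tag{1}$$

Within a round $t$, the rationed set only grows. By Claim 1(2), the probability that a listed ticket sells, given that it is stocked, is nondecreasing in $r$. Thus
$$\sigma_{t,r'}(a)\ge\rho\,\sigma_{t,r}(a)\qquad\text{for }r'\ge r. \tag{2}$$

Put $\lambda_t(a)=G\operatorname{avg}_r\sigma_{t,r}(a)$ and $\lambda(a)=\operatorname{avg}_t\lambda_t(a)$. For a layer $e$, define $\lambda_t(e)$ and $\lambda(e)$ by summing over $a\succ e$. Let
$$U=\operatorname{avg}_t\sum_a u_t(a)\lambda_t(a),\qquad V=\sum_a w_a\lambda(a),\qquad X=\sum_e\Delta_e\min\{1,\lambda(e)\}.$$
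Given the menus, $U$ and $V$ are the expected surplus and value sold in a run. Only listed tickets sell, so $V\le U/\eta$. All three quantities are at most $2G\,\mathsf{OPT}/\eta$ by Claim 1(3).

Let $X_j$ be the part of $X$ that belongs to item $j$. For every $q\ge0$, with sums over the tickets of $j$,
$$X_j\le\int_0^\infty\min\Big\{1,\sum_{a:\,w_a\ge z}\lambda(a)\Big\}\,dz\le q+\sum_a\lambda(a)(w_a-q)_+. \tag{3}$$

Projected gradient ascent on $[0,1]$, with gradients bounded by $M$ and step $1/(M\sqrt T)$, has average regret at most $M/\sqrt T$ on every sequence (Zinkevich, 2003). Here $M=Gh$, so for every layer and every $p\in[0,1]$,
$$\operatorname{avg}_t\,(p-p_t(e))(\hat\lambda_t(e)-1)\le\eta^2. \tag{4}$$

**Claim 3** (Near-optimal bids). $\mathbb EX\ge(1-O(\eta))\max\{\mathbb EU,\mathsf{OPT}\}$.

*Proof.* For each profile, fix an optimal allocation with independent bundles. For $a=(j,c)$, let $x(a)$ be the probability that it gives $j$ to a buyer who wants $a$. Then
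$$x(e):=\sum_{a\succ e}x(a)\le1,\qquad \frac{\mathsf{OPT}}{1+\eta}\le\sum_a x(a)w_a\le\mathsf{OPT}.$$
Let $Y=\sum_e\Delta_e\,x(e)\operatorname{avg}_tp_t(e)\ge0$. It suffices to prove
$$\mathbb E[U+Y]\ge(1-O(\eta))\mathsf{OPT},\qquad \mathbb E[U+Y-X]\le2\eta(\mathsf{OPT}+\mathbb EU). \tag{5}$$

*A fixed ticket is rarely sold or rationed.* Fix $a$. By (1), with probability at least $1-2hS\mu\ge1-\eta$, all estimates for tickets sharing a layer with $a$ are accurate. Assume this event.

Taking $p=1$ in (4) gives $\operatorname{avg}_t(1-p_t(e))\lambda_t(a)\le2$ for each $e\prec a$. Multiplying by $\Delta_e$ and summing gives $\operatorname{avg}_tu_t(a)\lambda_t(a)\le2w_a$. Since only listed tickets sell, $\lambda(a)\le2/\eta$.

If $a$ is rationed in menu $k$, then it sold with probability at least $\delta/2$ in an earlier menu of that round, so $\sigma_k(a)\ge\rho\delta/2$ by (2). Hence $a$ is rationed in at most a fraction $2\lambda(a)/(G\rho\delta)\le4\eta$ of the menus. Accounting also for the complementary event,
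$$\mathbb E\operatorname{avg}_k\big[\sigma_k(a)+\mathbf 1\{a\text{ is rationed in }k\}\big]=O(\eta). \tag{6}$$

*The first inequality.* Fix a menu $k$. When buyer $i$ is present, complete her valuation to a profile using independent copies of the other buyers, and consider her bundle in its optimal allocation. Greedy maximizes surplus, so she obtains at least the surplus of the available tickets that she wants for this bundle. Availability is independent of her valuation and the copies. Summing over $i$,
$$G\sum_a u_k(a)\sigma_k(a)\ge\sum_a x(a)\Big(u_k(a)-w_a\big[\eta+\sigma_k(a)+\mathbf 1\{a\text{ is rationed in }k\}\big]\Big).$$
The term $\eta$ accounts for unlisted tickets. Now average over $k$, and use (6) together with
$$\sum_a x(a)\operatorname{avg}_ku_k(a)=(1-1/K)\sum_a x(a)w_a-Y.$$

*The second inequality.* Suppressing the argument $e$, we have $U+Y-X=\sum_e\Delta_eg_e$, where
$$g_e=\operatorname{avg}_t\big[(1-p_t)\lambda_t+xp_t\big]-\min\{1,\lambda\}.$$
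If $\lambda\le1$, then $x\le1$ and (4) with $p=0$ give
$$g_e\le x\operatorname{avg}_tp_t(1-\lambda_t)\le x\big(\eta^2+\operatorname{avg}_t|\hat\lambda_t-\lambda_t|\big).$$
If $\lambda>1$, then (4) with $p=1$ gives
$$g_e\le\operatorname{avg}_t(1-p_t)(\lambda_t-1)\le(\eta^2+Gh\mu)\lambda+G\operatorname{avg}_k\sum_{a\succ e}\sigma_k(a)\mathbf 1\{\hat\sigma_k(a)\text{ is inaccurate}\}.$$
Here we used $\hat\sigma_k(a)\ge0$, so an estimate falls short by at most $\sigma_k(a)$.

Both final bounds are nonnegative, so their sum bounds $g_e$ in all cases. By (1), $\mathbb E|\hat\lambda_t-\lambda_t|\le2Gh\mu$, and the last term above has expectation at most $\mu\,\mathbb E\lambda$. Thus $\mathbb Eg_e\le2\eta^2(x(e)+\mathbb E\lambda(e))$. Summing with weights $\Delta_e$ gives at most $2\eta^2(\mathsf{OPT}+\mathbb EV)$, and $V\le U/\eta$ completes (5). □

### A.3 Two Properties of Greedy Markets

In this subsection we fix one menu and omit its index.

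**Claim 4** (No steering). *Consider a standard market, possibly together with additional randomness. For each ticket $a$, let $E_a$ be an event of probability at most $\beta$. For each buyer $i$, let $E_{i,a}\subseteq E_a$ be independent of her presence and valuation. Then*
$$\sum_{i,a}w_a\,\mathbb P(i\text{ buys }a\text{ and }E_{i,a})\le8\eta\sum_a u(a)\sigma(a).$$

*Proof.* Sold tickets satisfy $w_a\le u(a)/\eta$. So it suffices to show that the purchases counted on the left carry at most an $8\eta^2$ fraction of the expected surplus.

Tickets with $\sigma(a)\ge\sqrt\beta$ contribute at most a $\sqrt\beta$ fraction, since $\mathbb P(E_a)\le\sqrt\beta\,\sigma(a)$.

For the other tickets, condition on buyer $i$ being present with a given valuation, and let $\pi(a)$ be the probability that she buys $a$. Tickets with $\pi(a)\ge\sqrt\beta$ contribute at most a $\sqrt\beta$ fraction of her expected surplus, since $\mathbb P(E_{i,a})\le\sqrt\beta\,\pi(a)$.

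Call a listed ticket that she wants *remote* if both $\sigma(a)$ and $\pi(a)$ are below $\sqrt\beta$. We bound her entire surplus from remote tickets. Identify the tickets she wants with elements of her matroid. Call $a$ *exposed* if it is not spanned by the available tickets that precede it in her scan. She buys exactly the available exposed tickets.

Let $a$ be remote, and let $q$ be the probability that $a$ would be exposed if it were removed from the stock. That event is independent of whether $a$ is stocked. The removal does not affect earlier buyers unless one of them buys $a$, which has probability at most $\sigma(a)$. Therefore $\pi(a)\ge\rho q-\sigma(a)$, and
$$\mathbb P(a\text{ is exposed})\le q+\sigma(a)\le3\sqrt\beta/\rho=3\eta^2=:\tau.$$

Let $J$ be the greedy basis of the remote tickets in scan order; this set is deterministic. Let $A$ be the available set and $I$ her purchase. For a prefix $P$ of her scan, consider
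$$\Phi(P)=\operatorname{rank}((A\cup J)\cap P)-\operatorname{rank}(A\cap P)\ge0.$$
Appending a ticket $a$ to $P$ changes $\Phi$ by at most
$$\mathbf 1\{a\in J\text{ and }a\text{ is exposed}\}-\mathbf 1\{a\in I\text{ and }a\text{ is remote}\}.$$
Indeed, if $a\notin I$, the second rank is unchanged, and the first can grow only if $a$ is an exposed member of $J$. If $a\in I$, the second rank grows by one. In that case the first rank does not grow when $a$ is remote and outside $J$, because earlier members of $J$ span $a$.

Since $\Phi$ starts at zero and stays nonnegative, the expected number of remote tickets in $I\cap P$ is at most $\tau|J\cap P|$. On the other hand, $I\cap P$ spans all unexposed members of $J\cap P$, so $\mathbb E|I\cap P|\ge(1-\tau)|J\cap P|$.

Surplus decreases along the scan, so it is a nonnegative combination of prefix counts. Remote tickets therefore carry at most a $2\tau$ fraction of her expected surplus. Finally, $2\sqrt\beta+2\tau\le8\eta^2$. □

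The number of tickets sold for one item can have heavy tails, so standard simulations may underestimate its mean. Dense markets avoid this.

**Claim 5** (Dense markets). *Let $A$ be a set of tickets, and let $f$ count those sold in a dense market. For $0<\theta\le1/d$,*
$$\mathbb Ee^{-\theta f}\le\exp\Big(-\frac\theta4\sum_{a\in A}\sigma(a)\Big).$$

*Proof.* First fix the buyers, so that only finitely many stocking coins matter. We move these coins into the exponent one at a time. Throughout, the exponent is $-\theta$ times a weighted count of sold tickets, with weights in $[0,1]$, averaged over the coins already processed.

By Claim 1(2), stocking a rationed ticket $a$ changes this quantity by $x-y$ with $x,y\in[0,1]$. Here $x$ is the contribution of $a$ and $y$ is the loss on other tickets. Since $e^{\theta y-\theta x}-1\le2\theta y-\theta x/2$,
$$1+\frac\rho2\big(e^{-\theta(x-y)}-1\big)\le\exp\big(-\theta\rho(x/4-y)\big).$$
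So we may average this coin inside the exponent, at the standard rate $\rho$, after dividing the weight of $a$ by four.

Next process the buyers in the same way. By Claim 1(1), a buyer's presence increases the averaged count by some $z\in[0,d]$ that depends on her valuation. Since $1-e^{-\theta z}\ge\theta z/2$,
$$1-\frac2G\,\mathbb E[1-e^{-\theta z}]\le\exp(-\theta\,\mathbb Ez/G).$$
This averages the buyer inside the exponent at the standard rate $1/G$. At the end, the market is standard and every ticket of $A$ has weight at least $1/4$. □

### A.4 Allocating the Items

Given the menus, let $F_j(y)$ be the probability that a run sells a ticket of $j$ with key above $y$. Let $C_j(y)=\sum_{c>y}\lambda(j,c)/G$. Values at $-\infty$ are limits. The expected number of keys of $j$ in an interval is at most $G$ times its length, so $F_j$ is $G$-Lipschitz.

Every menu is used equally often in the independent dense simulations. Hence Claim 5 gives, conditionally on the menus,
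$$\mathbb E\exp(-\theta N\hat C_j(y))\le\exp(-\theta NC_j(y)/4)\qquad(0<\theta\le1/d). \tag{7}$$
Let $H_j$ be the average, over those simulations, of the total value of the sold tickets of $j$. By Claim 1(3), $\mathbb E\sum_jH_j\le2\,\mathsf{OPT}/\eta$.

Call $Q\in[-\infty,\infty)$ *good for $j$* if

- (a) $F_j(Q)\le\frac12+\eta$;
- (b) $C_j(Q+h)\le12\mu$;
- (c) $F_j(Q)\ge\frac12-2\eta$ or $w(Q)\le\eta^2H_j$.

Call $Q\in[-\infty,\infty)$ a *crossing* of $\varphi_j$ if $\varphi_j(Q)\le\mu/2$ and either $Q=-\infty$ or $\varphi_j(Q-\eta/G)>-\mu/2$.

**Claim 6** (Good thresholds). *Fix the menus and an item $j$. With probability at least $1-\eta$, every crossing of $\varphi_j$ is good for $j$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup|\hat F_j-F_j|\le\eta/2$ except with probability $2e^{-N\eta^2/2}$. Let $y_0$ be the largest integer with $C_j(y_0)>12\mu$, if one exists. By (7) with $\theta=1/d$, we have $\hat C_j(y_0)>2\mu$ except with probability $e^{-\mu N/d}$. These failure probabilities sum to at most $\eta$. Assume both events, and let $Q$ be a crossing.

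Condition (a) follows from $\hat F_j(Q)\le\frac12+\mu/2$. Condition (b) is immediate if $y_0$ does not exist. Otherwise, $\hat C_j(Q+h)\le3\mu/2$ forces $\lfloor Q+h\rfloor>y_0$, which gives (b).

Condition (c) is trivial for $Q=-\infty$. For finite $Q$, put $y=Q-\eta/G$. If $\hat F_j(y)>\frac12-\mu/2$, then $F_j(Q)\ge\frac12-2\eta$ by the Lipschitz bound. If not, then $\hat C_j(y+h)>\mu/2$. In that case $H_j\ge\mu Kw(Q)/4\ge w(Q)/\eta^2$, because $K\ge e^{1/(2\eta)}$. □

**Claim 7** (Exact thresholds). *Suppose thresholds $Q_j$ are chosen before the online run, and that, given the menus, each $Q_j$ is good for $j$ with probability at least $1-2\eta$. Let $I_j$ be the value of the first ticket of $j$ sold in the online run with key above $Q_j$, or zero if there is none. Then*
$$\mathbb E\sum_jI_j\ge\Big(\frac12-O(\eta)\Big)\mathbb EX-O(\eta)(\mathbb EU+\mathsf{OPT}).$$

*Proof.* Condition on everything before the online run, and discard the items whose thresholds are not good. Fix a remaining item $j$ and write $Q=Q_j$. Call a sale of $j$ *eligible* if its key exceeds $Q$. Call it *spoiled* if an eligible sale of $j$, its *spoiler*, precedes it in the same market. Summing over markets $g$ and tickets $a$ of $j$,
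$$\begin{aligned}I_j\ge{}&w(Q-1)\,\mathbf 1\{\text{some sale is eligible}\}\\&+\sum_{g,a}(w_a-w(Q))_+\mathbf 1\{g\text{ sells }a,\text{ and no other market has an eligible sale}\}\\&-(\text{value of the spoiled sales of }j).\end{aligned} \tag{8}$$
To check this, note that eligible sales have value at least $w(Q-1)$, and only eligible sales contribute to the sum. If several markets have eligible sales, the sum vanishes. If exactly one does, all its eligible sales after the first are spoiled.

*Different markets.* We use the negative dependence of balls and bins (Dubhashi & Ranjan, 1998), and include the short argument. Fix $g$ and $a$. Let $\xi_i$ be buyer $i$'s valuation if she is in market $g$, and $\bot$ otherwise. Let $\xi'_i$ be her valuation and market if she is elsewhere, and $\bot$ otherwise. Let $f(\xi)$ be the probability that $g$ sells $a$, and $f'(\xi')$ the probability that another market has an eligible sale. Both probabilities are over the markets' independent menus, stocks and keys.

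By Claim 1(1), neither function decreases when a $\bot$ is replaced. Fix all coordinates but $i$. The increments of $f$ and $f'$ over their values at $\bot$ are nonnegative, and their product is zero, so their covariance is nonpositive. Replacing the $\xi'_i$ by independent copies one at a time gives $\mathbb E[ff']\le\mathbb Ef\,\mathbb Ef'$.

Hence the sum in (8) has expectation at least $(1-F_j(Q))\sum_a\lambda(a)(w_a-w(Q))_+$. By (a), (c) and (3), the first two lines of (8) have expectation at least $(\frac12-3\eta)X_j-\eta^2H_j$. Summing over the remaining items and removing the conditioning gives at least $(\frac12-O(\eta))\mathbb EX-2\eta\,\mathsf{OPT}$.

*The same market.* It remains to bound the spoiled value. The *window* of $j$ consists of its at most $h+1$ tickets with class in $(Q-1,Q+h]$. Every spoiler lies in or above the window. By (b), in every menu the sale probabilities of the tickets above the window sum to at most $12\mu S\le\delta$.

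Call a ticket *hot* in menu $k$ if it is not rationed and $\sigma_k(a)>2\delta$. No hot ticket lies above the window. We distinguish three kinds of spoilers.

(i) *The spoiler is rationed and lies in the window.* For such a ticket $a'$ and any $a\ne a'$, Claim 1(2) gives $\mathbb P(a\text{ is sold and }a'\text{ is stocked})\le\rho\,\sigma_k(a)$ under menu $k$. The total loss is at most $(h+1)\rho V\le2\eta U$.

(ii) *The spoiler is neither hot nor of kind (i).* In each menu, some ticket of $j$ of this kind, in or above the window, is sold with probability at most $2\delta(h+1)+\delta\le\beta$. Apply Claim 4, where $E_a$ is this event for the item of $a$, and $E_{i,a}$ requires it to occur before buyer $i$. The total loss is at most $8\eta U$.

(iii) *The spoiler is hot.* For every pair $(j,k)$ with a hot ticket in the window, we charge all sales of $j$ under menu $k$. Their expected value in a run is $(G/S)V_k(j)$, where $V_k(j)=\sum_cw(c)\sigma_k(j,c)$.

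Let $a^*$ be the highest hot ticket of $j$ in menu $k$. It lies in the window. Both $a^*$ and $V_k(j)$ are determined by menu $k$ alone, before its estimates are drawn. So by (1), the pairs for which $\hat\sigma_k(a^*)$ is inaccurate cost at most $\mu\,\mathbb EV$ in unconditional expectation.

If the estimate is accurate, then $a^*$ is rationed for the rest of the round. For given $j$ and $t$, this can happen for at most $h+1$ values of $r$. By (2), $V_{t,r}(j)\le V_{t,R}(j)/\rho$, and by Claim 1(3), $\sum_jV_{t,R}(j)\le2\,\mathsf{OPT}/\eta$. These pairs therefore cost at most
$$\frac{G(h+1)}{R\rho}\cdot\frac{2\,\mathsf{OPT}}\eta\le4\eta\,\mathsf{OPT}.$$
Adding the three losses proves the claim. □

For Algorithm 2, define $Q_j=\inf\{y:\varphi_j(y)\le Z_j\}$. The function $\varphi_j$ is nonincreasing and right-continuous, and equals $-\mu$ for large $y$. So $Q_j$ is a crossing whenever $|Z_j|\le\mu/2$, which has probability at least $1-\eta$. By Claim 6, these thresholds satisfy the hypothesis of Claim 7.

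**Claim 8** (Noisy tests). *For these thresholds, $\mathbb E[\mathsf{ALG}]\ge\mathbb E\sum_jI_j-9\eta\,\mathbb EU$.*

*Proof.* Condition on the menus, and draw a test noise for every online sale. Call a sale with key $y$ *misjudged* if the tests $\varphi_j(y)\le Z_j+Z$ and $\varphi_j(y)\le Z_j$ disagree. Almost surely, the second test holds exactly when $y>Q_j$.

Each buyer receives an independent bundle, so welfare is at least the total value of the winning tickets. It is therefore at least $\sum_jI_j$ minus the value of all sales that are misjudged or preceded by a misjudged sale of the same item.

Fix the online run. A sale of $(j,c)$ with key $y$ is misjudged only if $|\varphi_j(y)-Z_j|\le|Z|$. The density of $Z_j$ is at most $1/(2\mu^2)$, so this has probability at most $b/\mu^2=\mu^3$. Thus misjudged sales have expected value at most $\mu^3V\le\eta U$.

The same event implies $\hat C_j(c+h)\le\mu+|Z_j|+|Z|$. By (7) with $\theta=1/N$, its probability is also at most
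$$\mathbb E\exp\big(\mu+|Z_j|+|Z|-\hat C_j(c+h)\big)\le2e^{-C_j(c+h)/4}.$$
Take the geometric mean of the two bounds, and use $C_j(c+h)\ge(C_j(c-1)-h-1)_+$. The probability is then at most $\psi(C_j(c-1))$, where
$$\psi(z)=2\mu^{3/2}e^{-(z-h-1)_+/8}.$$
Since $\psi$ is nonincreasing, the probability that any sale of $j$ is misjudged is at most
$$G\sum_c\big(C_j(c-1)-C_j(c)\big)\,\psi(C_j(c-1))\le G\int_0^\infty\psi(z)\,dz=2\mu^{3/2}G(h+9)\le\frac\beta S.$$

Conditional on the menu drawn by any one market, this probability is still at most $\beta$. Apply Claim 4 to that market. Let $E_a$ be the event that some sale of the item of $a$, in any market, is misjudged, and let $E_{i,a}$ require this to happen before buyer $i$. The latter event is independent of her market and valuation. Summing over the markets, sales preceded by a misjudged sale have expected value at most $8\eta U$. □

*Proof of Theorem 2.1.* Privacy is Claim 2. Claims 7 and 8, followed by Claim 3, give
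$$\mathbb E[\mathsf{ALG}]\ge\Big(\frac12-O(\eta)\Big)\mathbb EX-O(\eta)(\mathbb EU+\mathsf{OPT})\ge\Big(\frac12-O(\eta)\Big)\mathsf{OPT}.\qquad\square$$

## B THRESHOLD PRIVACY

*Proof of Theorem 3.1.* Replace all weights below $\gamma/m$ by zero. This lowers $\mathsf{OPT}$ by at most $\gamma$. All wanted tickets now have classes in a known integer interval $[c_-,c_+]$ of length $O(\eta^{-1}\log(2mB/\gamma))$, and only these tickets need to appear in the released menus.

Let $\Gamma$ be the grid of step $\eta/G$ on $[c_--h-1,\ c_++1]$, and put $\Lambda=\lceil\ln(|\Gamma|+1)\rceil$. Multiply $N$ by $\Lambda$, which preserves all estimates in Appendix A. Compute the menus and the functions $\varphi_j$ as before.

For each item, scan $\Gamma$ upwards until $\varphi_j(y)\le Z_j+Z_{j,y}$, where all noises are independent $\mathrm{Lap}(b/\Lambda)$ variables. Release the stopping point as $Q_j$. Release $-\infty$ instead if the scan stops at the first point, and $+\infty$ if it never stops. The proof of Claim 2 applies to these scans, so the menus and thresholds are jointly $\varepsilon$-differentially private.

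For a given item, all its noises have magnitude at most $\mu/4$ except with probability $(|\Gamma|+1)e^{-\mu\Lambda/(4b)}\le\eta$. The function $\varphi_j$ is constant up to the first grid point and equals $-\mu$ at the last. On this event, therefore, the scan stops and $Q_j$ is a crossing.

Claims 6, 7 and 3 now give welfare at least $(\frac12-O(\eta))(\mathsf{OPT}-\gamma)$. Rescaling $\eta$ completes the proof. □
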